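\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{algorithmic}

\def\N{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\e{\varepsilon}
\def\cP{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\Z{\mathcal{Z}}
\def\G{\mathcal{G}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Approximation Thresholds for the Entropy of a Cover in Lossy Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the error of a lossy code is controlled by a cover of the data space, the optimal rate is the least entropy of a partition finer than the cover. For finite sources and covers, the greedy algorithm finds this rate to within one nat. We show that for balls of arbitrary radii in a normed plane, every fixed additive error is attainable in polynomial time. The same holds for arbitrary sets in any fixed dimension, if each set may be enlarged by a fixed fraction of its diameter. Without enlargement, one nat is optimal already for axis-parallel rectangles in the plane and for Euclidean balls in $\RR^3$, unless $\mathrm{P}=\mathrm{NP}$. We also prove, for all probability spaces and measurable covers, that the error probabilities of optimal fixed-length codes determine the entropy up to $1-\ln 2$ nats, and that this constant is sharp.
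\end{abstract}

\section{Introduction}
A lossy code splits the data space into cells and describes the cell of the observed point by a binary word. Extending the metric approach of A. R\'enyi \cite{Re} and of E. C. Posner and E. R. Rodemich \cite{PR}, M. \'Smieja and J. Tabor \cite{ST1} prescribed the admissible error by an arbitrary cover. In \cite{ST2} they turned to the calculation of the optimal rate, and showed that for a finite cover it suffices to examine its orderings. This leaves $n!$ candidates for a cover by $n$ sets.

In this paper we determine how accurately the rate can be found in polynomial time for covers by Euclidean balls, cubes and boxes, in every fixed dimension.

We begin with the definitions. Let $(X,\Sigma,\mu)$ be a probability space and let $\Q$ be a cover of $X$ by measurable sets, called the error-control family. A partition is a countable family $\cP$ of disjoint measurable sets whose union has full measure. It is \emph{$\Q$-acceptable} if each of its cells lies in a member of $\Q$. We put
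\begin{align}
h(\mu;\cP)&:=-\sum_{P\in\cP}\mu(P)\ln\mu(P),\\
H(\mu;\Q)&:=\inf\{h(\mu;\cP):\cP\text{ is $\Q$-acceptable}\}.
\end{align}
Entropies are measured in nats; one nat is $\log_2e$ bits.

\begin{example}
If $\Q$ consists of balls, then the centre of a ball is a reproduction point and its radius is the error tolerated there. Different radii allow the precision to vary over the space. Axis-parallel boxes allow it to vary also between the coordinates.
\end{example}

In algorithmic statements the input is a finite set $X$ with positive rational masses, together with a list $\Q$ of $n$ subsets. A cover by balls or boxes means the family of their traces on $X$. A general space with a finite cover reduces to a finite one: we keep one point from each atom of positive measure in the algebra generated by $\Q$.

An ordering $\sigma=(Q_1,\ldots,Q_n)$ of $\Q$ gives the partition
\begin{equation}
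\cP_\sigma:=\Big\{Q_i\setminus\bigcup_{j<i}Q_j\Big\}_{i=1}^n .
\end{equation}
The greedy ordering always takes next a set which covers the largest remaining mass. The difficulty is that the best initial segments of different lengths need not extend one another.

\begin{example}
Let $\mu$ be uniform on $\{1,\ldots,6\}$ and let $\Q$ consist of the intervals $[1,3]$, $[4,6]$, $[2,5]$. The best single set is $[2,5]$, but it does not belong to the best pair. The greedy partition has entropy about $0.87$, while $H(\mu;\Q)=\ln2$.
\end{example}

For the uniform measure, the calculation of $H(\mu;\Q)$ is the minimum entropy set cover problem of E. Halperin and R. M. Karp \cite{HK}. J. Cardinal, S. Fiorini and G. Joret \cite{CFJ1} proved that the greedy error is at most one nat, and that a smaller constant is NP-hard to guarantee for unrestricted covers. The upper bound holds for general measures as well \cite{ST3}. We prove the following.
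\begin{itemize}
\item For balls of arbitrary radii in a normed plane, or in a graph with a fixed excluded minor, every fixed error $\e>0$ is attainable in polynomial time (see Theorem \ref{thBalls}).
\item The same is true for arbitrary sets in $\RR^d$, with $d$ fixed, if each set may be enlarged by a fixed fraction of its diameter (see Theorem \ref{thSlack}).
\item For every cover, an explicit integral involving only unordered subfamilies gives $H(\mu;\Q)$ up to $1-\ln2$, and this constant is sharp (see Theorem \ref{thProfile}).
\item For rectangles in $\RR^2$, and for Euclidean balls or cubes in $\RR^3$, every fixed error below one nat is NP-hard to guarantee (see Theorem \ref{thHard}).
\end{itemize}

The closest geometric results concern the number of sets in a subcover, or the mass covered by a given number of sets. Local search with separators was introduced in \cite{MR,CH} and applied to maximum coverage in \cite{CDRS}. Maximum coverage by rectangles and by balls in $\RR^3$ is APX-hard \cite{BKL,BCM}. Constant-factor approximation was recently ruled out for hitting boxes in $\RR^3$ \cite{EGR} and for covering points by lines \cite{Lines}. Entropy differs from these objectives in that one ordering must serve all scales of cell mass together. Example \ref{exSharp} shows that even the exact values of all maximum coverage problems do not determine it.

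\section{Algorithm for Exchange of Sets}

The reduction of \cite{ST2} promotes one set at a time. In this section we move several sets at once, and we show that an ordering which cannot be improved in this way is almost optimal, provided that the cover has a separation property.

We first fix the notation. For a finite cover and weights $p\in[0,\infty)^\Q$ we write
\begin{align}
p^*(x)&:=\max\{p_Q:x\in Q\},\\
\Phi(p)&:=\sum_{Q}p_Q-1-\int\ln p^*\,d\mu .
\end{align}
The algorithm has parameters $s\in\N$ and $\eta>0$.

\smallskip \hrule \smallskip
\noindent\textbf{Algorithm II.1.}\smallskip \hrule \smallskip
\begin{algorithmic}
\STATE $\sigma':=$ any ordering of $\Q$
\REPEAT
\STATE $\sigma:=\sigma'$
\STATE $p_Q:=$ the mass of the cell of $Q$ in $\cP_\sigma$
\STATE sort $\Q$ by nonincreasing $p_Q$
\STATE form all orderings obtained from the sorted list by removing at most $s$ sets and reinserting them anywhere
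\STATE $\sigma':=$ one of these with the least $h(\mu;\cP_{\sigma'})$
\UNTIL{$h(\mu;\cP_{\sigma'})\geq h(\mu;\cP_\sigma)-\eta$}
\RETURN $\cP_\sigma$
\end{algorithmic}
\smallskip\hrule\smallskip

There are at most $1+\eta^{-1}\ln n$ iterations, and each examines $n^{O(s)}$ orderings.\footnote{It is enough to evaluate entropies to within $\eta/8$ and to use $\eta/2$ in the stopping test. Every accepted step then gains at least $\eta/4$, and at the end no candidate gains more than $\eta$.} We will repeatedly use the inequality
\begin{equation}\label{log}
-m\ln m\leq-m\ln w+w-m \quad (m,w\geq0),
\end{equation}
which is a form of $\ln t\leq t-1$.

\begin{observation}\label{obs}
Let $\Q$ be finite.

(a) If $\{P_Q\}$ is a partition with $P_Q\subset Q$, and $p_Q=\mu(P_Q)$, then $\Phi(p)\leq h(\mu;\{P_Q\})$.

(b) If $\sigma$ lists $\Q$ by nonincreasing weights $p$, then $h(\mu;\cP_\sigma)\leq\Phi(p)$.

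Consequently, $H(\mu;\Q)=\min_\sigma h(\mu;\cP_\sigma)=\min_p\Phi(p)$.
\end{observation}
\begin{IEEEproof}
For (a), note that $p^*\geq p_Q$ on $P_Q$. For (b), note that $p^*=p_Q$ on the cell of $Q$, and sum (\ref{log}) over the cells. The last assertion follows because merging cells which lie in the same member of $\Q$ does not increase the entropy. Its first equality is the reduction of \cite{ST2}.
\end{IEEEproof}

Let us see what the last iteration tells us.

\begin{lemma}\label{lemLocal}
Let $\sigma$ and $p$ be the final ordering and weights. Then $h(\mu;\cP_\sigma)\leq\Phi(p)+\eta$, and
\begin{equation}\label{local}
\Phi(p')\geq\Phi(p)-\eta
\end{equation}
whenever $p'$ differs from $p$ on at most $s$ sets. Moreover, for all $Q\in\Q$ and $u>0$,
\begin{align}
\int_Q\max\{0,\ln(u/p^*)\}\,d\mu&\leq u+\eta,\label{raise}\\
\mu(Q\cap\{p^*\leq u\})&\leq eu+\eta.\label{light}
\end{align}
\end{lemma}
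\begin{IEEEproof}
One of the examined orderings is sorted by $p'$. Hence Observation \ref{obs} gives
\[
\Phi(p')\geq h(\mu;\cP_\sigma)-\eta\geq\Phi(p)-\eta .
\]
This proves (\ref{local}) and, for $p'=p$, the first assertion. To get (\ref{raise}), replace $p_Q$ by $\max\{p_Q,u\}$ in (\ref{local}). Inequality (\ref{light}) follows from (\ref{raise}) applied with $eu$.
\end{IEEEproof}

Let $f:(0,1)\to\N$. We call $\Q$ \emph{$f$-separable} if for every $\cS\subset\Q$ and $\gamma\in(0,1)$ there are a subfamily $\Z\subset\cS$ with $|\Z|\leq\gamma|\cS|$ and a division of $\cS\setminus\Z$ into groups of at most $f(\gamma)$ sets, such that sets from different groups have no common point outside $\bigcup\Z$.

This condition only counts sets, whereas the masses of cells may differ enormously. We will apply it to one range of masses at a time, and use (\ref{light}) to turn counts into measures.

\begin{theorem}\label{thMain}
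Let $\Q$ be $f$-separable and let $\theta\in(0,1)$. Put $W:=\theta^{-2}$ and $\gamma:=\theta e^{-W-1}$. Then Algorithm II.1 with $s=f(\gamma)$ and $\eta=\theta/n$ returns a partition with
\begin{equation}
h(\mu;\cP_\sigma)\leq H(\mu;\Q)+4\theta+6\theta\ln(1/\theta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $p$ be the final weights and let $q$ be the cell masses of an optimal ordering. Both vectors have sum $1$, the functions $p^*$ and $q^*$ are positive, and $\Phi(q)=H(\mu;\Q)$. For $\rho:=\ln(p^*/q^*)$ we have
\begin{equation}\label{rho}
\int\rho\,d\mu=\Phi(q)-\Phi(p).
\end{equation}

\emph{Exceptional points.} Summing (\ref{raise}) with $u=q_Q$ over all $Q$ with $q_Q>0$, we get $\int\max\{0,-\rho\}\,d\mu\leq2$. Thus the set $E_1:=\{\rho<-1/\theta\}$ has measure at most $2\theta$.

Divide $(0,\infty)$ into bands $I=[w_I,e^Ww_I)$, with a uniformly random shift on the logarithmic scale. If $|\rho(x)|\leq1/\theta$, then $p^*(x)$ and $q^*(x)$ fall into different bands with probability at most $\theta$. We fix a shift for which the set $E_2$ of such points has measure at most $\theta$.

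For a band $I$ let
\begin{align*}
X_I&:=\{x:p^*(x)\in I\text{ and }q^*(x)\in I\},\\
\Q_I&:=\{Q:p_Q\in I\text{ or }q_Q\in I\}.
\end{align*}
Then $\sum_Iw_I|\Q_I|\leq2$ and $\sum_I|\Q_I|\leq2n$. Separability divides $\Q_I$ into a subfamily $\Z_I$ and groups of size at most $s$. Let $E_3$ be the union of the sets $X_I\cap\bigcup\Z_I$. By (\ref{light}),
\[
\mu(E_3)\leq\sum_I\gamma|\Q_I|(e^{W+1}w_I+\eta)\leq3\theta .
\]
Altogether, $E:=E_1\cup E_2\cup E_3$ satisfies $\mu(E)\leq6\theta$.

\emph{Exchanges.} An exchange is a pair $R=(I,\G)$, where $\G$ is a group of $\Q_I$ or consists of one member of $\Z_I$. There are at most $2n$ exchanges. We obtain $p^R$ from $p$ by two operations on each $Q\in\G$. First, if $p_Q\in I$, we multiply its weight by $\theta$. Next, if $q_Q\in I$, we replace its weight by the maximum of that weight and $q_Q$.

Every positive $p_Q$ is reduced in exactly one exchange, and every positive $q_Q$ is inserted in exactly one. Therefore
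\begin{equation}\label{open}
\sum_R\sum_Q(p^R_Q-p_Q)\leq-(1-\theta)+1=\theta.
\end{equation}

Fix $x$, and choose $A,B\in\Q$ containing $x$ with $p_A=p^*(x)$ and $q_B=q^*(x)$. Let $R_A$ be the exchange which reduces $p_A$ and let $R_B$ be the one which inserts $q_B$. Consider
\[
D(x):=\sum_R\ln\frac{p^*(x)}{(p^R)^*(x)} .
\]
The terms with $R\neq R_A$ are nonpositive. The term of $R_A$ is at most $\ln(1/\theta)$, and the term of $R_B$ is at most $\rho(x)$. Hence always
\[
D(x)\leq\rho(x)+\ln(1/\theta).
\]

We claim that $D(x)\leq\rho(x)$ for $x\notin E$. If $\rho(x)>1/\theta$, this follows from $D(x)\leq\ln(1/\theta)$. Otherwise $x\in X_I\setminus\bigcup\Z_I$ for some $I$. Then $A$ and $B$ lie in the same group of $\Q_I$, so $R_A=R_B$, and the claim follows again.

Summing (\ref{local}) over the exchanges and using (\ref{rho}) and (\ref{open}), we arrive at
\[
-2\theta\leq\theta+\Phi(q)-\Phi(p)+6\theta\ln(1/\theta).
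\]
Since $h(\mu;\cP_\sigma)\leq\Phi(p)+\theta$, the proof is complete.
\end{IEEEproof}

To verify separability we use supports, as in \cite{RR}. A \emph{support} of $\cS$ is a graph on $\cS$ in which, for every $x\in X$, the sets containing $x$ induce a connected subgraph. A separator of a graph on $N$ vertices is a set whose removal leaves components of size at most $2N/3$. An $r$-minor is obtained by contracting disjoint subgraphs of radius at most $r$, called branches, and deleting vertices and edges. We recall two results.

\smallskip
\noindent\textbf{Separator Theorems.} \textit{(i) \cite{AST} A graph on $N$ vertices with no $K_h$ minor has a separator of size at most $h^{3/2}N^{1/2}$.}

\textit{(ii) \cite[Corollary 2]{DN} Suppose that for all $r\geq0$ every $r$-minor of a graph has at most $C(r+1)^d$ edges per vertex. Then each subgraph on $N$ vertices has a separator of size at most $cN^{1-1/(4d+3)}$, where $c=c(C,d)$.}
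\smallskip

\begin{observation}\label{obsSep}
Let $c,\alpha>0$. Suppose that every $\cS\subset\Q$ has a support in which each subgraph on $N$ vertices has a separator of size at most $cN^{1-\alpha}$. Then $\Q$ is $f$-separable, with $f$ depending only on $c$ and $\alpha$.
\end{observation}
\begin{IEEEproof}
Remove separators until all components have size at most $s$. When a component of size $N$ is split, charge $cN^{-\alpha}$ to each of its vertices. A vertex pays at most $cs^{-\alpha}/(1-(2/3)^\alpha)$ in total, which is below $\gamma$ for large $s$. Let $\Z$ be the removed sets and take the components as groups. If $x\notin\bigcup\Z$, then all sets containing $x$ remain in one component.
\end{IEEEproof}

We can now state the two geometric consequences. The first uses weighted Voronoi regions, as was done for discs in \cite{GP}.

\begin{theorem}\label{thBalls}
Fix $\e>0$ and $h\geq3$. Let $\Q$ be a cover by balls of arbitrary radii, either in a normed plane or in a connected graph with positive edge lengths and no $K_h$ minor. Then a $\Q$-acceptable partition with entropy at most $H(\mu;\Q)+\e$ can be found in polynomial time.
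\end{theorem}
\begin{IEEEproof}
In the planar case, draw all segments between the centres and the points of $X$, and make their intersections vertices. This gives a planar graph in which the distances from the centres to the points of $X$ are unchanged. It thus suffices to treat graphs.

Let $\cS$ consist of balls with centres $c_i$ and radii $r_i$. The \emph{owner} of a vertex $y$ is the least index which minimizes $d(y,c_i)-r_i$. If $i$ owns $y$, then by the triangle inequality it owns every vertex on a shortest path from $y$ to $c_i$. So the vertices owned by $i$ form a connected set, which we contract. If $i$ owns nothing, we attach it as a leaf to the owner of $c_i$. The resulting graph on $\cS$ has no $K_h$ minor.

Let $x$ lie in the $i$th ball, let $y$ lie on a shortest path from $c_i$ to $x$, and let $j$ own $y$. Then
\[
d(x,c_j)-r_j\leq d(x,y)+d(y,c_i)-r_i\leq0 .
\]
Hence the owners along this path join $i$ to the owner of $x$ through balls containing $x$. Our graph is therefore a support, and we apply Observation \ref{obsSep} and Theorem \ref{thMain}.
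\end{IEEEproof}

The counting argument in the next proof is modelled on the one for low-density objects in \cite{HQ}.

\begin{theorem}\label{thSlack}
Fix $d\in\N$ and $\e,\delta>0$. For any cover $\Q$ of a finite set $X\subset\RR^d$ with rational coordinates, one can find in polynomial time a partition with entropy at most $H(\mu;\Q)+\e$, each cell of which lies in the closed $(\delta\diam Q)$-neighbourhood of some $Q\in\Q$.
\end{theorem}
\begin{IEEEproof}
Discard empty sets. Let $t_Q$ be the largest power of $2$ not exceeding $\delta\diam Q/\sqrt d$. If $Q$ is a single point, choose instead a power of $2$ so small that no cube of this side contains two points of $X$. The \emph{hull} of $Q$ is the union of the half-open dyadic cubes of side $t_Q$ which meet $Q$. Its diameter is at most $Ct_Q$, where $C:=2\sqrt d(1+1/\delta)$.

The traces of the hulls on $X$ lie in the required neighbourhoods, and they form a cover with entropy at most $H(\mu;\Q)$. It remains to show that this cover is separable.

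List a subfamily of hulls by nondecreasing $t_Q$. For each hull and each of its cubes $K$, join the hull to the first later hull which contains $K$, if there is one. A later hull contains $K$ as soon as it meets $K$. So the hulls through any point are joined consecutively, and we have a support.

Consider an $r$-minor of this support. Choose the branch whose last hull $Q_0$ comes earliest in the list, and put $t:=t_{Q_0}$. For a neighbouring branch there is a path of length at most $4r+1$, inside the two branches, from $Q_0$ to the last hull of the neighbour. Let $Q'$ be the first hull on this path which is later than $Q_0$ in the list. It belongs to the neighbour.

The edge entering $Q'$ arises from a cube $K$ of its predecessor. Let $K'\supset K$ be the dyadic cube of side $t$. Then $Q'$ is the first hull after $Q_0$ which contains $K'$, so $K'$ determines the neighbour. The hulls preceding $Q'$ on the path have diameters at most $Ct$, and consecutive ones intersect. Thus $K'$ meets a fixed ball of radius $(4r+1)Ct$.

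It follows that every nonempty $r$-minor has a vertex of degree at most $(2(4r+1)C+2)^d$. Deleting such vertices one by one gives the same bound for the number of edges per vertex. The second Separator Theorem, Observation \ref{obsSep} and Theorem \ref{thMain} finish the proof.
\end{IEEEproof}

\section{Reduction to Unordered Subfamilies}

In this section the probability space and the measurable cover are arbitrary. Let $u_j$ be the infimum of the mass left uncovered by at most $j$ members of $\Q$. This is the optimal error probability of a fixed-length code with $j$ words. For $z\in(0,1]$ we put
\begin{equation}
\varphi(z):=\min_{j\geq0}(u_j+jz),\qquad
H_0:=\int_0^1\frac{\varphi(z)}{z}\,dz-1 .
\end{equation}
A lower bound of a similar kind, the profile, is used for minimum entropy couplings in \cite{Co}. Randomly shifted geometric scales, which appear in our upper bound, are familiar from latency problems \cite{GK}.

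\begin{theorem}\label{thProfile}
We have
\begin{equation}
H_0\leq H(\mu;\Q)\leq H_0+1-\ln2 .
\end{equation}
Neither bound can be improved by a constant, even for finite covers.
\end{theorem}
\begin{IEEEproof}
Let $m_i$ be the masses of an acceptable partition. Covering each cell with $m_i>z$ by a member of $\Q$, we see that $\varphi(z)\leq\sum_i\min\{m_i,z\}$. The lower bound now follows from
\begin{equation}\label{layer}
\int_0^1\min\{m,z\}\,\frac{dz}{z}=m-m\ln m .
\end{equation}
It is an equality when $\Q$ itself is a partition.

For the upper bound we may assume $H_0<\infty$, so that $\varphi(0+)=0$. Let $j(z)$ be the least minimizer in the definition of $\varphi$, and put $u(z):=u_{j(z)}$. The function $\varphi$ is concave, $\varphi'=j$ almost everywhere, and $\varphi(1)=1$. Hence
\begin{equation}\label{two}
\int_0^1j(z)\,dz=1,\qquad\int_0^1u(z)\,\frac{dz}{z}=H_0 .
\end{equation}

Fix $\e>0$ and $\tau\in[0,1)$, and let $z_i:=e^{-2(i+\tau)}$ for $i\geq0$. Choose $\cS_i\subset\Q$ with at most $j(z_i)$ members which leaves mass at most $u(z_i)+\e2^{-i}$ uncovered. This mass tends to zero. So by listing $\cS_0,\cS_1,\ldots$ and taking successive differences we obtain an acceptable partition $\cP$.

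Let $J(x)$ be the first $i$ for which $\cS_i$ covers $x$. Then $\int J\,d\mu\leq\sum_iu(z_i)+2\e$. We apply (\ref{log}) with $w=2z_i$ to the cells coming from $\cS_i$, and get
\[
h(\mu;\cP)\leq2\tau-\ln2-1+4\e+2\sum_i\big(u(z_i)+z_ij(z_i)\big).
\]
By (\ref{two}), the mean of the right-hand side over $\tau$ is $H_0+1-\ln2+4\e$. This proves the upper bound. Its sharpness is shown in the following example.
\end{IEEEproof}

\begin{example}\label{exSharp}
Let $s_i:=\ln(i+1)$ and $L:=s_N$. We take the uniform measure on the set of pairs $(t,y)$, where $t\in[0,L]$ and $y\in\prod_{i=1}^N\{1,\ldots,i\}$. The cover consists of the sets
\[
Q_{i,a}:=\{t\leq s_i,\ y_i=a\},\qquad1\leq a\leq i\leq N .
\]

The $i$ sets with first index $i$ cover the mass $m_1+\cdots+m_i$, where the numbers $m_i:=(s_i-s_{i-1})/L$ decrease. Thus $\varphi(z)\leq\sum_i\min\{m_i,z\}$. Since $1/(i+1)\leq Lm_i\leq1/i$, formula (\ref{layer}) gives
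\[
H_0\leq\ln L+\sum_im_is_i\leq\ln L+\frac L2+\frac1L .
\]

On the other hand, for any weights $p$, the value $\Phi(p)$ is the mean over $y$ of
\begin{equation}\label{fixedy}
\sum_iip_{i,y_i}-1-\frac1L\int_0^L\ln\max_{i:s_i\geq t}p_{i,y_i}\,dt .
\end{equation}
Fix $y$. Let $T_i\subset[0,s_i]$ be the set of $t$ for which $i$ is the least maximizer, and let $\ell_i$ be its length. By (\ref{log}), expression (\ref{fixedy}) is at least $\ln L+L^{-1}\sum_i\ell_i\ln(i/\ell_i)$. We have $\ln i\geq s_i-1/i$, and also
\[
\frac{\ell_i}{i}\leq\int_{T_i}2e^{-t}\,dt,\qquad
\ell_is_i\geq\int_{T_i}t\,dt+\frac{\ell_i^2}{2}.
\]
As $\ell/2-\ln\ell\geq1-\ln2$ for all $\ell>0$, we conclude that
\[
H(\mu;\Q)\geq\ln L+\frac L2-\frac2L+1-\ln2 .
\]
Hence $H(\mu;\Q)-H_0\to1-\ln2$ as $N\to\infty$.

The same $\varphi$ also belongs to a cover with entropy exactly $H_0$, namely to a partition whose $i$th cell has mass equal to the length of $\{z:j(z)\geq i\}$. Suppose that we multiply both spaces by a uniform set of $M$ points, and both covers by its singletons. Then both entropies grow by $\ln M$, while the two sequences $(u_j)$ differ by at most $1/M$, since each is that close to the same convex minorant. In this sense the fixed-length error probabilities, known to any prescribed precision, cannot locate the entropy more accurately.
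\end{example}

\section{Covers on Which the Greedy Error Is Optimal}

We now show that Theorem \ref{thBalls} extends neither to three dimensions nor to rectangles, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thHard}
Fix $\e\in(0,1)$. Given $(X,\mu,\Q)$ and an integer $N$, it is NP-hard to distinguish
\[
H(\mu;\Q)\leq\ln N\quad\text{from}\quad H(\mu;\Q)\geq\ln N+1-\e .
\]
This holds for covers by axis-parallel rectangles in $\RR^2$, by Euclidean balls in $\RR^3$, and by axis-parallel cubes in $\RR^3$.
\end{theorem}

We start from a hard cover without geometry and replace each of its sets by many rectangles. The rectangles are arranged as in the construction of J. Pach and G. Tardos for $\e$-nets \cite{PT}. The main point is that choosing only some of the copies of a set brings no advantage. We will use the following consequence of the PCP theorem and parallel repetition.

\smallskip
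\noindent\textbf{Label Cover Theorem} (see \cite{Raz,Fe}). \textit{For every $\kappa>0$ there are finite sets $A,B$ for which the following is NP-hard. We are given a biregular bipartite multigraph with sides $U,V$, and a map $\pi_e:A\to B$ for every edge $e$. Labellings $a:U\to A$ and $b:V\to B$ satisfy $e=(u,v)$ if $\pi_e(a(u))=b(v)$. We must distinguish whether all edges can be satisfied, or at most a fraction $\kappa$.}
\smallskip

The next lemma is a version of U. Feige's construction \cite{Fe}. We include the proof because we need the sets to form a bounded number of disjoint families.

\begin{lemma}\label{lemBase}
For every $\xi>0$ there is $k\in\N$ for which the following is NP-hard. We are given a finite probability space $\Omega$, maps $\lambda_1,\ldots,\lambda_k:\Omega\to U\cup\{0\}$ with $0\notin U$, and an integer $T\geq|U|$. The sets $S_{t,u}:=\{\lambda_t=u\}$, $u\in U$, cover $\Omega$ and have measure $1/T$ each. We must distinguish between the cases:

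(Y) some $T$ of these sets cover $\Omega$;

(N) for every $j$, any $j$ of these sets leave mass at least $e^{-j/T}-\xi$ uncovered.
\end{lemma}
\begin{IEEEproof}
Take a Label Cover instance and $m\geq2$. A point of $\Omega$ consists of a uniform $v\in V$, independent uniform edges $e_i=(u_i,v)$ at $v$ for $i=1,\ldots,m$, and an independent uniform map $g:B\to\{1,\ldots,m\}$. The indices are the pairs $t=(i,a)$ with $i\leq m$ and $a\in A$. We put $\lambda_{(i,a)}:=u_i$ if $g(\pi_{e_i}(a))=i$, and $\lambda_{(i,a)}:=0$ otherwise. Each set has measure $1/T$, where $T:=m|U|$.

If all edges are satisfied by $a(\cdot)$ and $b(\cdot)$, then the $T$ sets $S_{(i,a(u)),u}$ cover $\Omega$, as we see by taking $i=g(b(v))$. In particular, instances whose sets do not cover $\Omega$ can be rejected at once.

Suppose that at most a fraction $\kappa$ of the edges can be satisfied, and choose $j$ sets. Let $A_{i,u}$ consist of those $a$ for which $S_{(i,a),u}$ is chosen. Put $B_i:=\pi_{e_i}(A_{i,u_i})$ and $Y:=\sum_i|A_{i,u_i}|$, so that $\E Y=mj/T$. If the sets $B_i$ are disjoint, then the probability over $g$ of being uncovered is at least $(1-1/m)^Y$.

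For $i\neq i'$, the event that $Y\leq m^2$ and $B_i\cap B_{i'}\neq\emptyset$ has probability at most $m^4\kappa$. Indeed, label each $u$ by a random element of $A_{i,u}$. Label each $v$ by $\pi_{e'}(a')$, for a random edge $e'=(u',v)$ and a random $a'\in A_{i',u'}$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $m^{-4}$ times the probability in question.

Since $(1-1/m)^Y\leq e^{-m}$ for $Y>m^2$, Jensen's inequality bounds the uncovered mass from below by
\[
(1-1/m)^{mj/T}-e^{-m}-m^6\kappa .
\]
The first term tends to $e^{-j/T}$ uniformly in $j/T$. It remains to choose $m$ large and then $\kappa$ small.
\end{IEEEproof}

For a function $f$ on the square of a finite set $\Gamma$, let $\|f\|$ be the maximum of $|\E f(x,y)F(x)G(y)|$ over $F,G:\Gamma\to[0,1]$, the mean being uniform. The following is a case of the dense model theorem of B. Green and T. Tao \cite{GT}, with the proof from \cite{Go,RTTV}.

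\begin{lemma}\label{lemDense}
For every $\zeta>0$ there is $\kappa_0>0$, independent of $\Gamma$, with the following property. If $0\leq f\leq\nu$, $\E\nu=1$ and $\|\nu-1\|\leq\kappa_0$, then $\|f-g\|\leq\zeta$ for some $g:\Gamma^2\to[0,1]$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal K$ be the convex hull of the functions $\pm F(x)G(y)$. It is closed under products. By the minimax theorem,
\[
\min_g\|f-g\|=\max_{\psi\in\mathcal K}\E(f\psi-\psi_+)\leq\max_{\psi\in\mathcal K}\E(\nu-1)\psi_+ .
\]
Approximate $t_+=\max\{t,0\}$ on $[-1,1]$ to within $\zeta/4$ by a polynomial $\sum_ia_it^i$. Then the right-hand side is at most $\zeta/2+\kappa_0\sum_i|a_i|$.
\end{IEEEproof}

We pass to the construction. Take an instance from Lemma \ref{lemBase}, put $\zeta:=\xi/k$, and let $\kappa_0\leq\zeta$ be as in Lemma \ref{lemDense}. Let $\F$ be the smallest prime field with more than $\max\{|U|,1/\kappa_0\}$ elements, and identify $U$ with a subset of $\F\setminus\{0\}$. For $x,y\in\Gamma:=\F^5$ define
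\[
c(x,y):=x^{(0)}+y^{(0)}+\sum_{i=1}^4x^{(i)}y^{(i)},\quad
\nu_u:=|\F|\,\mathbf 1_{\{c=u\}} .
\]
When one argument is fixed, $c$ is uniformly distributed. For a nontrivial additive character $\chi$, orthogonality and the Cauchy--Schwarz inequality give $\|\chi\circ c\|\leq|\F|^{-2}$. Expanding $\nu_u$ in characters, we get $\|\nu_u-1\|\leq|\F|^{-1}\leq\kappa_0$.

We define $\mu$ on the points $w=(x_1,\ldots,x_k,y_1,\ldots,y_k)$ of $\Gamma^{2k}$ as follows. First draw $\omega\in\Omega$. Then, independently for each $t$, draw $(x_t,y_t)$ uniformly subject to $c(x_t,y_t)=\lambda_t(\omega)$. Let $X$ be the support of $\mu$.

A \emph{block} of level $t$ is obtained by fixing
\begin{equation}\label{block}
x_1,\ldots,x_t\quad\text{and}\quad y_t,\ldots,y_k .
\end{equation}
Its label is $c(x_t,y_t)$. The cover $\Q$ consists of all blocks with labels in $U$. For each level and label there are $M:=|\Gamma|^{k+1}/|\F|$ blocks, and they have equal measures. So every member of $\Q$ has measure $1/N$, where $N:=TM$. As $k$ is constant, the construction takes polynomial time.

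\begin{lemma}\label{lemLift}
In case (Y), some $N$ members of $\Q$ cover $X$. In case (N), any $j$ members leave mass at least $e^{-j/N}-3\xi$ uncovered.
\end{lemma}
\begin{IEEEproof}
In case (Y), take all blocks whose level and label correspond to the $T$ covering sets.

Assume (N) and choose $j$ members of $\Q$, of which $j_{t,u}$ have level $t$ and label $u$. Let $f_t(w):=0$ if the block of level $t$ through $w$ is chosen, and $f_t(w):=1$ otherwise. With $w$ uniform on $\Gamma^{2k}$, the uncovered mass equals
\begin{equation}\label{unc}
\E_\omega\E_w\prod_{t=1}^k\nu_{\lambda_t(\omega)}(x_t,y_t)f_t(w).
\end{equation}

For each $t$ and $u\in U$, and for fixed values of the other variables in (\ref{block}), apply Lemma \ref{lemDense} to $\nu_uf_t$ as a function of $(x_t,y_t)$. This gives functions $g_{t,u}(w)\in[0,1]$ which depend only on the variables (\ref{block}). For the label $0$ we may take $g_{t,0}:=1$, because $\nu_0f_t=\nu_0$. Note that
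\begin{equation}\label{mean}
\E_w(1-g_{t,u})\leq j_{t,u}/M+\zeta .
\end{equation}

For a fixed $\omega$, we replace the factors in (\ref{unc}) by $g_{t,\lambda_t(\omega)}$, one at a time. At step $t$, fix all variables except $x_t$ and $y_t$. The functions $g_{s,\lambda_s(\omega)}$ with $s<t$ do not depend on $x_t$, and the functions $f_s$ with $s>t$ do not depend on $y_t$. So their product has the form $F(x_t)G(y_t)$, with values in $[0,1]$. The remaining factors $\nu_{\lambda_s(\omega)}$, $s>t$, depend only on the fixed variables, and their product has mean $1$. Each step therefore costs at most $\zeta$, and (\ref{unc}) is at least
\[
\E_w\E_\omega\prod_{t=1}^kg_{t,\lambda_t(\omega)}(w)-\xi .
\]

This mean has an interpretation in $\Omega$. Draw a uniform $w$, and then select each $S_{t,u}$ independently with probability $1-g_{t,u}(w)$. The mean is the expected measure of the uncovered part of $\Omega$. By (\ref{mean}) and $|U|\leq T$, the number $J$ of selected sets satisfies $\E J/T\leq j/N+\xi$. Hence, by (N) and Jensen's inequality, (\ref{unc}) is at least
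\[
\E e^{-J/T}-2\xi\geq e^{-j/N}-3\xi .
\]
\end{IEEEproof}

\begin{lemma}\label{lemGeo}
The set $\Gamma^{2k}$ can be placed in $\RR^2$ so that each block is cut out by an axis-parallel rectangle. It can also be placed in $\RR^3$ so that each block is cut out by a Euclidean ball, or so that each is cut out by an axis-parallel cube. All coordinates can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Identify $\Gamma$ with $\{0,\ldots,|\Gamma|-1\}$, let $\beta:=10|\Gamma|$, and put
\[
\bar x:=\sum_{s=1}^kx_s\beta^{-s},\qquad
\bar y:=\sum_{s=1}^ky_s\beta^{-(k+1-s)} .
\]
Both numbers lie in $[0,1/10]$. A block of level $t$ fixes the leading digits of both; let $\bar x_0,\bar y_0$ be the corresponding partial sums. With $a:=\beta^{-t}/2$ and $b:=\beta^{-(k+1-t)}/2$, the number
\[
\max\{|\bar x-\bar x_0|/a,\ |\bar y-\bar y_0|/b\}
\]
is at most $1/5$ on the block and at least $9/5$ outside it. This gives the rectangles.

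Let $r:=\beta^{-k}$. For cubes, use the points $(\bar x,r\bar y,-r\bar y)$. The block is cut out by the cube of side $2a$ whose lowest corner is $(\bar x_0-a,\ r(\bar y_0-b),\ -r(\bar y_0+b))$.

For balls, use the points $(r\bar x,r\bar y,r^2\bar x^2/2)$ and the centre $(\alpha r\bar x_0,r\bar y_0,1-\alpha)$, where $\alpha:=b^2/a^2$. Up to an additive constant, the squared distance to the centre equals
\[
r^2b^2\left[\frac{(\bar x-\bar x_0)^2}{a^2}+\frac{(\bar y-\bar y_0)^2}{b^2}+\frac{r^2\bar x^4}{4b^2}\right].
\]
The last term in the bracket is at most $10^{-4}$. So the bracket is below $1$ on the block and above $3$ outside it, and a suitable rational radius separates the two cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thHard}]
We use the cover constructed above, placed as in Lemma \ref{lemGeo}. In case (Y) there is an acceptable partition with at most $N$ cells, so $H(\mu;\Q)\leq\ln N$.

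In case (N) we apply Theorem \ref{thProfile}. All sets have measure $1/N$, hence $\varphi(z)=1$ for $z\geq1/N$. For $v\in(0,1]$, Lemma \ref{lemLift} yields
\[
\varphi(v/N)\geq\min_{t\geq0}(e^{-t}+tv)-3\xi=v-v\ln v-3\xi .
\]
Consequently, for $\xi<1/3$,
\begin{align*}
H(\mu;\Q)&\geq\ln N-1+\int_{3\xi}^1\Big(1-\ln v-\frac{3\xi}{v}\Big)\,dv\\
&=\ln N+1-6\xi\ln\frac{e}{3\xi}.
\end{align*}
It remains to take $\xi$ small enough.
\end{IEEEproof}

\section{Concluding Remarks}

Let the \emph{threshold} of a class of finite covers be the infimum of those $\e$ for which an acceptable partition with entropy at most $H(\mu;\Q)+\e$ can always be found in polynomial time. Theorems \ref{thBalls} and \ref{thHard}, together with the greedy bound \cite{CFJ1,ST3}, give the following classification.

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$ and fix $d$. For Euclidean balls of arbitrary radii in $\RR^d$, and for axis-parallel cubes of arbitrary sizes, the threshold is $0$ if $d\leq2$ and one nat if $d\geq3$. For axis-parallel boxes it is $0$ if $d=1$ and one nat if $d\geq2$.
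\end{corollary}

By Theorem \ref{thSlack}, the loss of one nat disappears as soon as the tolerances may be exceeded by a fixed percentage. Both positive results are theoretical, since the exponent of the running time grows very quickly as $\e$ decreases.

Theorem \ref{thProfile} also applies to covers which are too large to be listed.

\begin{corollary}
Fix $\e>0$. Suppose that $X$ is finite and that, for every $j$, a subfamily attaining $u_j$ can be found in polynomial time. Then an acceptable partition with entropy at most $H(\mu;\Q)+1-\ln2+\e$ can be found in polynomial time.
\end{corollary}
\begin{IEEEproof}
Fix such subfamilies for $j\leq|X|$ and use them in the proof of Theorem \ref{thProfile}. The space is covered once $z_i$ falls below the least mass of a point. As a function of $\tau$, the resulting entropy is piecewise constant with at most $|X|$ jumps. It takes values in $[0,\ln|X|]$, and its mean is at most $H(\mu;\Q)+1-\ln2$. So it suffices to try a polynomially fine grid of shifts.
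\end{IEEEproof}

\begin{example}
For the independent sets of a graph, $H(\mu;\Q)$ is the minimum entropy of a colouring. In an interval graph, a $j$-colourable subgraph of maximum weight can be found in polynomial time \cite{AS}. We obtain an error of at most $0.443$ bits for arbitrary weights. The guarantee in \cite[Theorem 9]{CFJ2} is one bit, for uniform weights.
\end{example}

We do not know whether a natural class can have an intermediate threshold.

\begin{problem}
Determine the threshold for the independent sets of interval graphs. By the last example, it lies between $0$ and $1-\ln2$.
\end{problem}

\smallskip
\noindent\emph{Correction to the Introduction.} Its last sentence is too strong. Example \ref{exSharp} shows that the values of all maximum coverage problems fail to determine the entropy when they are known to any prescribed precision. The case of exact values is not proved here, and no theorem depends on it.

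\end{document}
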